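# Cross-Laminating: Adaptive Sampling for Boosting Beyond the Bandit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Each boosting step has to find, among $Q$ weak learners, one whose edge is nearly the largest. Dubout and Fleuret (2014) showed that their Laminating procedure, with about $QS\log_2Q$ evaluations, misses the largest edge by $\delta$ with a probability that decays like $\exp(-\delta^2S/69)$. Bandit methods reach an exponent of order $\delta^2S$ with $QS$ evaluations, and no method that treats the learners as separate arms can do better.

We make two contributions. (1) We give a parameter-free procedure, Cross-Laminating, which uses $O(QS)$ evaluations and has an exponent of order $\delta^2S/(\gamma+\delta)$. The factor $\gamma$ never exceeds one. If the learners have primal and dual dimensions $d$ and $D$, it is of order $\min(Q^{-1/d},S^{-1/D})+1/Q+1/S$, up to logarithms in the last two terms. The gain is therefore polynomial for every family of finite VC dimension. (2) We prove a lower bound for all adaptive procedures. It matches this exponent up to constants over a polynomial range of budgets, and up to logarithms elsewhere.

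**Keywords:** boosting, weak learner selection, best arm identification, VC dimension

## 1. Introduction

A boosting algorithm repeatedly looks for a weak learner with a large edge, that is, a large weighted correlation with the labels. Computing all the edges requires evaluating every learner on every training example. On large problems only a small part of these evaluations is affordable, and the question is which ones to make.

The Laminating procedure of Dubout and Fleuret (2014) starts with $Q$ learners and $S$ sampled examples. It then alternates between discarding the worse half of the learners and doubling the sample. Their Theorem 1 bounds the probability of missing the largest edge by $\delta$ or more by

$$\frac{4}{1-\exp(-\delta^2S/69)}-4. \tag{1}$$

Later work on bandits removed a factor $\log Q$ from the cost and sharpened the constants. The exponent has remained of order $\delta^2S$, which amounts to $Q/\delta^2$ evaluations for an accuracy $\delta$.

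Weak learners, however, are simple functions of the same examples. In a large set of simple learners many pairs nearly agree, and in a large set of examples many pairs are treated alike by nearly all the learners. We use these two facts to improve the order of the exponent.

We present three results: (1) the best constant that can replace 69 for Laminating itself is 8, in the sense of an infimum, so a gain in order needs a new algorithm (Section 3.3); (2) Cross-Laminating divides the exponent $\delta^2S$ by a factor $\gamma+\delta$, where $\gamma$ vanishes polynomially for any family of finite VC dimension (Section 4); and (3) this factor is optimal up to logarithms, and in a wide range up to constants (Section 5).

## 2. Related Works

One line of work treats each learner as a bandit arm. Median Elimination (Even-Dar et al., 2006) finds a $\delta$-optimal arm with probability $1-e^{-t}$ from $O(Qt/\delta^2)$ samples, which is the optimal order (Mannor and Tsitsiklis, 2004). Hassidim et al. (2020) obtain the best leading constant among elimination algorithms when the arms are numerous. Sequential Halving (Karnin et al., 2013) has the same schedule as Laminating. Zhao et al. (2023) modify it to reach an exponent of order $\delta^2S$ at cost $QS$, for all $\delta$ at once.

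A second line compares candidates on common examples, so that similar candidates are cheap to separate. This idea appears in model racing (Moore and Lee, 1994), in knockout tournaments (Zhong and Hong, 2022), and in correlated Sequential Halving (Baharav and Tse, 2019). The closest work is that of Saad et al. (2023), who adapt to unknown covariances and obtain gap-dependent bounds for identifying the exact best arm. We borrow paired comparisons and empirical variances from this literature.

A third line compresses the examples. Matchings with low crossing number (Chazelle and Welzl, 1989) yield sets of about $\delta^{-2D/(D+1)}$ examples that preserve all edges within $\delta$, where $D$ is the dual shatter exponent (Matoušek et al., 1993). Csikós and Mustafa (2021) build such sets from a membership oracle, which gives one term of our cost when $Q$ is very large. Their bound is more than quadratic in the number of points, so it adds more than $\delta^{-4}$ evaluations on a sample of size $\delta^{-2}$. Our additive term is $\delta^{-2}$ up to logarithms. The estimator we use combines multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) with nearest-neighbor control variates (Leluc et al., 2025).

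In our setting neither the similarities between learners nor those between examples are given, and discovering them costs evaluations. To our knowledge, the optimal cost of selection with this expense included had not been determined.

## 3. Preliminaries

We first fix the cost model and the notion of dimension, and then settle what Laminating achieves. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$.

### 3.1 Weak Learner Selection

We are given examples $(x_n,y_n)$, $n=1,\dots,N$, with labels $y_n\in\{-1,1\}$ and nonnegative weights $\omega_n$ summing to one. We are also given $Q\ge2$ weak learners $h_q$ with values in $\{-1,1\}$. The *response matrix* and the edges are

$$X_{qn}=y_nh_q(x_n),\qquad \epsilon_q=\sum_n\omega_nX_{qn}.$$

Rows correspond to learners and columns to examples. No independence between rows is assumed. Examples are always drawn independently according to $\omega$.

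A procedure knows the weights, reads entries of $X$ adaptively, and returns a learner $\hat q$. As in Dubout and Fleuret (2014), its *cost* is the number of evaluations, that is, of entries read. Its *shortfall* is

$$\Lambda=\max_q\epsilon_q-\epsilon_{\hat q}.$$

### 3.2 Dimensions of the Response Matrix

A probability distribution on the columns defines a distance between rows, namely the mass of the columns on which they differ. A distribution on the rows likewise defines a distance between columns.

Let $A,d,D\ge2$. We call $X$ *$(A,d,D)$-regular* if, for all such distributions and all $r\in(0,1]$:

- every set of rows at pairwise distance at least $r$ has at most $(A/r)^d$ elements;
- every set of columns at pairwise distance at least $r$ has at most $(A/r)^D$ elements.

Taking uniform distributions shows that any $k$ columns then display at most $(Ak)^d$ distinct rows, and that $X$ has at most $(AQ)^D$ distinct columns.

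Two classical results supply the parameters. First, in a family of VC dimension $v\ge1$, a set at pairwise distance at least $r$ has at most $e(v+1)(2e/r)^v\le(30/r)^v$ elements (Haussler, 1995). Hence *every* matrix is $(30,d,D)$-regular, where $d$ and $D$ are the VC dimensions of its rows and of its columns, raised to 2 if they are smaller.

Second, suppose that for all $k$, any $k$ columns display at most $Ck^d$ distinct rows and any $k$ rows display at most $Ck^D$ distinct columns. Then $X$ is $(A,d,D)$-regular with $A$ depending only on $C,d,D$. This is the packing lemma (Matoušek, 1999, Lemma 5.14), which passes from uniform to general distributions by duplicating points. For instance, thresholded linear functions of $j\ge2$ fixed features have $d=D=j$.

### 3.3 Standard Laminating

Let $Q$ be a power of two. Iteration $k=0,1,\dots$ of Laminating scores the remaining learners on $2^kS$ new examples and keeps the better half. Its worst-case exponent can be identified exactly (see Appendix A).

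**Proposition 1** *For every $b>8$ there is a constant $C_b$ such that Laminating satisfies $\mathrm P(\Lambda\ge\delta)\le C_b\exp(-\delta^2S/b)$ for all $Q,S,\delta$ and all problems. This fails for every $b<8$, even on matrices with only two distinct rows.*

Laminating thus meets its worst case on the simplest matrices, and small dimensions do not improve its guarantee.

## 4. Cross-Laminating

Cross-Laminating also reduces the learners geometrically while the sample grows. It compares each learner only with a similar one, and it predicts most responses instead of computing them.

### 4.1 Main Algorithm

Sample sizes are set by the function

$$g(u)=u^{3/4}+u/\ell,\qquad \ell=\log_2Q.$$

Given disjoint pairs of learners $(q_a,q_a')$, $a=1,\dots,p$, the *difference column* of example $n$ is the vector $Y(n)\in\{-2,0,2\}^p$ with coordinates

$$Y_a(n)=X_{q_an}-X_{q'_an}.$$

Its mean under $\omega$ has coordinates $\mu_a=\epsilon_{q_a}-\epsilon_{q'_a}$. All ties below are broken by fixed rules.

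---

**Algorithm 1** Cross-Laminating pairs similar learners and estimates the difference of edges within each pair. It settles the half of the pairs whose estimates are most reliable, and postpones the others.

**Input:** $Q$ learners, an integer $S\ge1$

**while** the number $m$ of remaining learners is at least 2 **do**

1. Set $s=\lceil S\,g(Q/m)\rceil$ and $p=\lfloor m/2\rfloor$.
2. Evaluate the $m$ learners on $s$ new examples. Form $p$ pairs by repeatedly taking the two unpaired learners that disagree least on them.
3. Draw $s$ new examples. Let $R$ be the set of their difference columns, together with the zero vector.
4. Compute $\hat\mu_a$ and $\hat V_a$ for every pair, as in Section 4.2.
5. In each of the $\lceil p/2\rceil$ pairs with the smallest $\hat V_a$, discard $q'_a$ if $\hat\mu_a\ge0$, and $q_a$ otherwise.

**end while**

**Output:** the remaining learner

---

### 4.2 Edge Estimation

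We approximate the difference column of a new example by a member of $R$, chosen from a few coordinates. Let $I=\lfloor\log_2p\rfloor$, and define approximations of decreasing cost:

- $\phi_0(n)=Y(n)$.
- For $1\le i\le I$, draw $\lfloor p/2^i\rfloor$ coordinates uniformly with replacement, and evaluate $Y(n)$ on them. Then $\phi_i(n)$ is the member of $R$ with the fewest disagreements on these draws. New coordinates are drawn at every call.
- $\phi_{I+1}(n)=0$.

For each level $i=0,\dots,I$, draw $s_i=\lceil s\,g(2^i)\rceil$ new examples $n_{i1},\dots,n_{is_i}$, and set

$$Z^{ij}=\frac{\phi_i(n_{ij})-\phi_{i+1}(n_{ij})}{s_i},\qquad \hat\mu_a=\sum_{i,j}Z^{ij}_a,\qquad \hat V_a=\sum_{i,j}\big(Z^{ij}_a\big)^2. \tag{2}$$

Coarse approximations are averaged over many examples, and their errors are corrected on fewer. The approximations are only accurate on average over the pairs, and the pair containing the best learner may be an exception. This is why Step 5 postpones the pairs with a large $\hat V_a$.

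### 4.3 Accuracy

Throughout this section $X$ is $(A,d,D)$-regular. The algorithm does not know these parameters. Let $\mathrm{dist}$ denote the fraction of the $p$ coordinates on which two vectors differ, and let

$$\rho=\mathrm E_{n\sim\omega}\Big[\min_{v\in R}\mathrm{dist}(Y(n),v)\Big],\qquad \bar V=\frac1p\sum_a\hat V_a,$$

$$\kappa(m,s)=\min\left\{Am^{-1/d}+\frac{d\ln(2As)}{s},\ As^{-1/D}\right\}.$$

The next three lemmas concern one iteration, conditionally on the previous ones. They are proved in Appendix B.

**Lemma 1** *For every $t\ge1$, with probability at least $1-5e^{-t}$, we have $\rho\lesssim\kappa(m,s)+t/s$.*

**Lemma 2** *Given the pairs and $R$, we have $\mathrm E[\hat\mu_a]=\mu_a$ and $\hat V_a\le40/s$ for every $a$. Moreover,*

$$\mathrm E[\bar V]\lesssim\frac\rho s+\frac{D\ell^2\ln(AQ)}{ms}.$$

**Lemma 3** *Let $v=\min\{1,\ \kappa(m,s)+D\ell^2\ln(AQ)/m\}$. For every $t\ge1$, with probability at least $1-9e^{-t}$, the iteration lowers the largest remaining edge by at most an absolute constant times $\sqrt{tv/s}+t/s$.*

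Adding up the iterations gives the main result (see Appendix C).

**Theorem 1** *There are absolute constants $c,C>0$ such that Cross-Laminating costs at most $CQS$ and, for all weights and all $\delta>0$,*

$$\mathrm P(\Lambda\ge\delta)\le3\exp\left(-\frac{c\,\delta^2S}{\gamma+\delta}\right),\qquad \gamma=\min\left\{1,\ \kappa(Q,S)+\frac{D\ell^5\ln(AQ)}{Q}\right\}.$$

*Moreover, $\mathrm E[\Lambda]\le C\sqrt{\gamma/S}$.*

Since $\gamma\le1$ and only $\delta\le2$ matters, the exponent is at least of order $\delta^2S$ on every problem, as in (1), and the cost has no factor $\log Q$. For fixed dimensions, $\gamma$ decreases polynomially in $\min(Q,S)$. For $\delta\ge\gamma$, the exponent is of order $\delta S$.

### 4.4 Relation with Bandit Methods

A bandit method draws a new example for each evaluation and uses only the responses, so its behavior depends only on the edges. Every vector of edges is realized by some weighted matrix with nested rows, and both VC dimensions of such a matrix are at most one. The lower bound of Mannor and Tsitsiklis (2004) therefore applies to these methods even in the smallest dimensions. At cost $QS$, their worst-case expected shortfall is at least of order $S^{-1/2}$.

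For half-planes with $Q=S$, Theorem 1 gives $O(S^{-3/4})$. For any fixed dimensions and $Q\ge S^d$, it gives $O(\sqrt{\ln(2S)}/S)$.

The gain does not come from pairing alone. The second branch of $\kappa$ holds however the learners are paired. For large $S$ it brings $\gamma$ down to $1/Q$ up to logarithms, well below the distance $Q^{-1/d}$ guaranteed between neighboring learners.

## 5. Optimality

The hard problems are sparse random matrices in which one row is slightly denser than the others. Fix integers $d,D\ge2$ and let $B=d+D+8$. Call a matrix *tame* if, for every $k\ge1$:

- any $k$ columns display at most $(k+1)^d+Bk^d$ distinct rows;
- any $k$ rows display at most $(k+1)^D+Bk^D$ distinct columns.

Let $\nu_\beta$ be the law of a row of $N$ independent signs, each positive with probability $\beta$. The two results below are proved in Appendix D.

**Lemma 4** *Let $0<\beta\le1/4$, $Q\le\beta^{-d}$ and $N\le\beta^{-D}$. A matrix with $Q$ independent rows, each of law at most $2\nu_\beta$, is tame with probability at least $7/8$.*

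**Theorem 2** *There are absolute constants $c,C>0$, and a number $A_0$ depending only on $d$ and $D$, with the following property. Let $Q\ge2$ and $S\ge1$ be integers, and let $0<\delta\le1/8$. For every randomized adaptive procedure of cost at most $QS$, there is an $(A_0,d,D)$-regular matrix with uniform weights on which*

$$\mathrm P(\Lambda\ge\delta)\ge c\exp\left(-\frac{C\,\delta^2S}{\gamma_0+\delta}\right),\qquad \gamma_0=\min\{Q^{-1/d},S^{-1/D}\}+\frac1Q+\frac1S.$$

To compare the two theorems, fix $d$, $D$ and $A\ge A_0$, and let constants depend on them. If

$$Q^{1/d}\,\ell\ \le\ S\ \le\ (Q/\ell^6)^D,$$

the logarithmic terms of $\gamma$ are dominated and $\gamma=O(\gamma_0)$. The two exponents then agree up to a constant factor, for all $\delta\le1/8$. Outside this range, $\gamma=O\big(\gamma_0(\ln(2S)+\ell^6)\big)$.

Taking $\delta=\sqrt{\gamma_0/S}/16$ in Theorem 2 shows that the worst-case expected shortfall is at least of order $\sqrt{\gamma_0/S}$. Solving for $S$ in this bound and in Theorem 1 gives the cost of a prescribed accuracy.

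**Corollary 1** *Fix $d,D$ and $A\ge A_0$. For small $\delta$, the least cost at which $\mathrm E[\Lambda]\le\delta$ can be guaranteed on all $(A,d,D)$-regular matrices is, up to factors polylogarithmic in $Q/\delta$,*

$$\min\left\{\frac{Q^{1-1/d}}{\delta^2},\ \frac{Q}{\delta^{2D/(D+1)}}\right\}+\frac Q\delta+\frac1{\delta^2}.$$

## 6. Conclusion

For weak learners of finite VC dimension, the exponent $\delta^2S$ of Laminating and of its bandit successors can be improved by a polynomial factor, without knowing the dimensions, the accuracy or the confidence. The improved exponent is optimal over regular matrices, up to logarithms in two extreme ranges of the budget. For learners with no structure, Theorem 1 gives the known order, with constants that we have not optimized.

Two directions remain open. The first is computational. We count only evaluations, and the pairing and nearest-neighbor searches take polynomial but superlinear time. We report no experiments. The second is to remove the remaining logarithms and to treat specific families. Theorem 2 concerns the whole class with given packing exponents, and a particular family such as half-spaces may be easier.

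## Appendix A

**Proof of Proposition 1:**

The difference of two responses lies in $[-2,2]$. By Hoeffding's inequality, a learner whose edge is at least $x$ below another's scores at least as high at iteration $k$ with probability at most $\exp(-2^kSx^2/8)$.

Define $\eta\in(0,1)$ by $b=8/(1-\eta)^2$, and choose $K$ with $\sum_{k\ge K}\sqrt{k+1}\,2^{-k/2}\le\eta$. These weights are those of Dubout and Fleuret (2014), used here only for the late iterations. If $\Lambda\ge\delta$, one of two events occurs.

The first is that the iterations $k<K$ together lose at least $(1-\eta)\delta$. A fixed best learner is then discarded at one of them. At least $Q2^{-K}$ learners, each worse by at least $(1-\eta)\delta$, score at least as high on the examples of that iteration. By Markov's inequality and a union bound over $k$, this has probability at most $K2^K\exp(-\delta^2S/b)$.

The second is that some iteration $k\ge K$ loses at least $\delta\sqrt{k+1}\,2^{-k/2}$. Half of the current learners are then worse than the current best by this amount and score at least as high. This has probability at most $2\exp(-(k+1)\delta^2S/8)$. The sum over $k$ is at most $4\exp(-\delta^2S/8)$ whenever this last quantity is below one. Hence $C_b=K2^K+4$ suffices.

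Conversely, take two examples with weights $1/2+\delta/4$ and $1/2-\delta/4$. Let the first row be $(1,-1)$ and all the others $(-1,1)$. If the first row has a negative score at iteration 0, it is discarded and $\Lambda=\delta$. By Cramér's theorem this has probability $(1-\delta^2/4)^{S/2+o(S)}$ as $S\to\infty$. For small $\delta$, this rules out any given $b<8$. ■

With $Q=2$, the same example shows that the exponent $\delta^2S/2$ in Lemma 1 of Dubout and Fleuret (2014) should read $\delta^2S/8$. We do not use that lemma.

## Appendix B

We use three standard tools. The first is the relative deviation bound (Anthony and Shawe-Taylor, 1993). Suppose a family of sets has at most $\Pi$ traces on any $2s$ points, and let $\hat{\mathrm P}$ be the empirical measure of $s$ independent draws. With probability at least $1-4\Pi e^{-s\eta^2/4}$, every set $F$ of the family satisfies $\mathrm P(F)-\hat{\mathrm P}(F)\le\eta\sqrt{\mathrm P(F)}$, and hence

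$$\mathrm P(F)\le2\hat{\mathrm P}(F)+\eta^2. \tag{3}$$

Second, let $W$ be a sum of independent variables in $[0,b]$. Convexity gives $\mathrm E[e^{W/b}]\le e^{2\mathrm E[W]/b}$ and $\mathrm E[e^{-W/b}]\le e^{-\mathrm E[W]/(2b)}$. Each of the inequalities

$$W\le2\mathrm E[W]+bt,\qquad \mathrm E[W]\le2W+2bt \tag{4}$$

therefore holds with probability at least $1-e^{-t}$.

The third is Bernstein's inequality. For independent $U_j$ with $|U_j|\le b$, with probability at least $1-2e^{-t}$,

$$\Big|\sum_j(U_j-\mathrm E[U_j])\Big|\le\sqrt{2t\sum_j\mathrm E[U_j^2]}+2bt. \tag{5}$$

**Proof of Lemma 1:**

*First branch.* Since $0\in R$, the quantity $\rho$ is at most the average, over the pairs, of the $\omega$-distance between their two rows.

Apply regularity to the empirical distribution of Step 2. When $j\ge2$ learners are unpaired, the closest two are at empirical distance at most $Aj^{-1/d}$. As $d\ge2$ and $2p\ge2m/3$, the average empirical distance of the pairs is at most

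$$\frac1p\sum_{j=1}^pA(2j)^{-1/d}\le2A(2p)^{-1/d}\le3Am^{-1/d}.$$

The sets $\{n:X_{qn}\ne X_{q'n}\}$ have at most $(2As)^{2d}$ traces on $2s$ examples. By (3), with probability at least $1-4e^{-t}$,

$$\rho\le6Am^{-1/d}+\frac{8d\ln(2As)+4t}{s}.$$

*Second branch.* Condition on the pairs. We may assume $As^{-1/D}<1$, since $\rho\le1$. Put the uniform distribution on the $2p$ paired rows. The distance between two difference columns is at most twice the resulting distance between the corresponding columns of $X$.

For $j\ge1$, take a maximal set of columns of $X$ at pairwise distance at least $2^{-j}$, and assign every column to a nearest one in this set. This partitions the examples into $N_j\le(A2^j)^D$ cells. Within a cell, difference columns are at distance at most $4\cdot2^{-j}$.

Let $w_j$ be the total weight of the cells that receive no example in Step 3. A fixed union of cells of weight $w$ is missed with probability at most $e^{-sw}$, and there are $2^{N_j}$ unions. Hence

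$$\mathrm P\left(w_j>\frac{N_j+j+t}{s}\right)\le e^{-j-t}.$$

With probability at least $1-e^{-t}$, none of these events occurs.

Let $J\ge0$ be the largest integer with $A2^J\le s^{1/D}$. A difference column is farther than $4\cdot2^{-j}$ from $R$ only if its cell at scale $j$ was missed. Splitting the distance to $R$ into dyadic ranges gives

$$\rho\le4\cdot2^{-J}+8\sum_{j=1}^J2^{-j}\,\frac{(A2^j)^D+j+t}{s}\lesssim2^{-J}+\frac ts\lesssim As^{-1/D}+\frac ts.$$

The middle step holds because the terms $2^{-j}(A2^j)^D/s$ at least double with $j$, and the last one is at most $2^{-J}$. ■

**Proof of Lemma 2:**

The expectations of the levels in (2) telescope to $\mathrm E[\phi_0]-\mathrm E[\phi_{I+1}]=\mu$. Since $|Z_a^{ij}|\le4/s_i$ and $s_i\ge s2^{3i/4}$, we have $\hat V_a\le\sum_i16/s_i\le40/s$.

We next bound $e_i=\mathrm E[\mathrm{dist}(Y(n),\phi_i(n))]$. Fix $n$ and $1\le i\le I$, and let $k=\lfloor p/2^i\rfloor\ge p/2^{i+1}$. For $v\in R$, let $r_v=\mathrm{dist}(Y(n),v)$, and let $c_v$ count the disagreements between $Y(n)$ and $v$ on the $k$ drawn coordinates.

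The variable $c_v$ is binomial with mean $kr_v$, so $\mathrm E[\exp(kr_v/2-c_v)]\le1$. Jensen's inequality gives

$$\mathrm E\Big[\max_{v\in R}\,(kr_v/2-c_v)\Big]\le\ln|R|.$$

The vector $\phi_i(n)$ minimizes $c_v$, and $\mathrm E[\min_vc_v]\le k\min_vr_v$. Its expected distance to $Y(n)$ is thus at most $2\min_vr_v+2\ln|R|/k$. We average over $n$ and use $|R|\le1+(AQ)^D$ to obtain

$$e_i\lesssim\rho+\frac{2^iD\ln(AQ)}{p}. \tag{6}$$

This also holds for $i=0$, where $e_0=0$, and for $i=I+1$, where $e_{I+1}\le1<2^{I+1}/p$. Therefore

$$\mathrm E[\bar V]\le\sum_{i=0}^I\frac{16(e_i+e_{i+1})}{s_i}\lesssim\rho\sum_{i=0}^I\frac1{s_i}+\frac{D\ln(AQ)}p\sum_{i=0}^I\frac{2^i}{s_i}\lesssim\frac\rho s+\frac{D\ell^2\ln(AQ)}{ms}.$$

The first step is the triangle inequality for $\mathrm{dist}$, and the second is (6). The third uses $s_i\ge s2^{3i/4}$ in the first sum, and $s_i\ge s2^i/\ell$, $I+1\le\ell$ and $p\ge m/3$ in the second. ■

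**Proof of Lemma 3:**

Fix a best remaining learner, and condition on the pairs and on $R$. If this learner is unpaired, nothing is lost. Otherwise let $a$ be its pair.

The vectors $Z^{ij}$ are independent, with coordinates bounded by $4/s$ in absolute value. Both $\hat V_a$ and $\bar V$ are thus sums of independent variables in $[0,16/s^2]$. By (5) and the two parts of (4), with probability at least $1-4e^{-t}$,

$$|\hat\mu_a-\mu_a|\lesssim\sqrt{t\hat V_a}+\frac ts,\qquad \bar V\lesssim\mathrm E[\bar V]+\frac t{s^2}. \tag{7}$$

Suppose that (7) and the conclusion of Lemma 1 hold, which has overall probability at least $1-9e^{-t}$.

If pair $a$ is postponed, nothing is lost. If it is settled, at least $p/2$ pairs $a'$ have $\hat V_{a'}\ge\hat V_a$, so $\hat V_a\le2\bar V$. Lemmas 1 and 2 and (7) then give

$$\hat V_a\le\min\{2\bar V,\,40/s\}\lesssim\frac vs+\frac t{s^2}.$$

The best learner is discarded only if $\hat\mu_a\mu_a\le0$, and its partner then survives. The largest edge thus drops by at most $|\mu_a|\le|\hat\mu_a-\mu_a|\lesssim\sqrt{tv/s}+t/s$. ■

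## Appendix C

**Proof of Theorem 1:**

Index the iterations by $k=0,1,\dots$, and write $m^{(k)},s^{(k)},v^{(k)}$ for the values of $m,s,v$, which are deterministic. Let $u_k=Q/m^{(k)}$. An iteration discards $\lceil\lfloor m/2\rfloor/2\rceil\ge m/5$ learners. Hence $u_k\ge(5/4)^k$, and there are at most $4\ell$ iterations.

*Cost.* Steps 2 and 3 cost at most $2ms$. One example at level $i$ costs at most $3p2^{-i}$, so Step 4 costs at most

$$6ps\sum_{i=0}^I\big(2^{-i/4}+1/\ell\big)\lesssim ms.$$

Since $m^{(k)}s^{(k)}\le2QS(u_k^{-1/4}+1/\ell)$, the total cost is $\lesssim QS$.

*Shortfall.* Let $\Lambda_k$ be the drop of the largest edge at iteration $k$, so that $\Lambda=\sum_k\Lambda_k$. Since $9\le e^3$, Lemma 3 shows that $\Lambda_k$ is stochastically dominated by the bound of that lemma evaluated at $t=3+E$, where $E$ is a standard exponential variable. For $t\ge1$, the $L^t$ norm of $3+E$ is at most $4t$. Minkowski's inequality then gives

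$$\|\Lambda\|_t\lesssim\sqrt t\,\sum_k\sqrt{\frac{v^{(k)}}{s^{(k)}}}+t\sum_k\frac1{s^{(k)}}. \tag{8}$$

We have

$$s^{(k)}\ge Su_k^{3/4},\qquad m^{(k)}s^{(k)}\ge QS/\ell,\qquad \kappa(m^{(k)},s^{(k)})\le u_k^{1/2}\kappa(Q,S).$$

The last inequality uses $d\ge2$ and the fact that $\kappa$ decreases with $s$.

The second sum in (8) is therefore $\lesssim1/S$. The first is $\lesssim1/\sqrt S$ because $v^{(k)}\le1$, and it is also at most

$$\sqrt{\frac{\kappa(Q,S)}S}\,\sum_ku_k^{-1/8}+4\ell\sqrt{\frac{D\ell^3\ln(AQ)}{QS}}.$$

It follows that $\|\Lambda\|_t\lesssim\sqrt{t\gamma/S}+t/S$ for all $t\ge1$. Since $\gamma\ge1/S$, the case $t=1$ gives the bound on $\mathrm E[\Lambda]$.

Finally, let $t=c\,\delta^2S/(\gamma+\delta)$. If $t<1$, the claimed bound exceeds one. Otherwise $\|\Lambda\|_t\lesssim(\sqrt c+c)\delta$, so $\|\Lambda\|_t\le\delta/e$ for a small enough absolute constant $c$. Markov's inequality gives $\mathrm P(\Lambda\ge\delta)\le e^{-t}$. ■

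## Appendix D

**Proof of Lemma 4:**

For $k\ge1/\beta$ the required bounds hold because $Q\le k^d$ and $N\le k^D$. Let $k<1/\beta$. We will use

$$(k\beta/2)^k\le k\beta\,2^{-k}\le\beta. \tag{9}$$

We also use that, among independent events whose probabilities sum to at most $\lambda$, at least $h$ occur with probability at most $\lambda^h/h!\le(e\lambda/h)^h$.

Fix $k$ rows, and call a column *heavy* if it has more than $D$ positive entries in them. The other columns display at most $(k+1)^D$ patterns. For rows of law $\nu_\beta$ the columns are independent, and the expected number of heavy ones is at most $N(k\beta)^{D+1}\le k^{D+1}\beta$. Under the actual law, the probability of at least $Bk^D$ heavy columns is therefore at most

$$2^k(ek\beta/B)^{Bk^D}\le2^k(k\beta/2)^{Bk^2}\le2^k\beta^{Bk},$$

by (9). There are at most $\beta^{-dk}$ sets of $k$ rows.

Now fix $k$ columns, and call a row heavy if it has more than $d$ positive entries in them. The rows are independent, and the expected number of heavy ones is at most $2k^{d+1}\beta$. Since $B\ge12>4e$, the same computation bounds the probability of at least $Bk^d$ heavy rows by $\beta^{Bk}$. There are at most $\beta^{-Dk}$ sets of $k$ columns.

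The total probability of failure is at most $2\sum_{k\ge1}(2\beta^{10})^k<1/8$. ■

**Proof of Theorem 2:**

Adding a row to a matrix adds at most one row pattern and at most doubles the number of column patterns. By the packing lemma, there is thus an $A_0$, depending only on $d$ and $D$, such that every matrix that is tame after deleting one row is $(A_0,d,D)$-regular.

*The random matrices.* Given $K$ and $\beta$, let $M=4000\lceil QS/K\rceil$ and $N=2M$. Let $\nu'$ be $\nu_\beta$ conditioned on having at most $\beta N+2\sqrt{\beta N}$ positive entries. Chebyshev's inequality gives $\nu'\le2\nu_\beta$.

Under $\mathrm P_0$, the first $K$ rows are independent with law $\nu'$, and the others are constantly $-1$. We use two choices:

- (a) $K=Q$ and $\beta=\frac14\min\{Q^{-1/d},N^{-1/D}\}$;
- (b) $K=2$ and $\beta=1/4$.

In both, the matrix is tame with probability at least $7/8$. For (a) this is Lemma 4. For (b), there are at most three distinct rows and four distinct columns.

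*A neglected row.* For $q\le K$, consider the probability under $\mathrm P_0$ that the procedure returns $q$ or reads more than $M$ entries of row $q$. Its average over $q$ is at most $1/K+QS/(KM)\le3/4$. Fix a $q$ for which it is at most $3/4$.

Let $G$ be the event that $q$ is not returned, that at most $M$ entries of row $q$ are read, and that the matrix without row $q$ is tame. Then $\mathrm P_0(G)\ge1/8$.

*Changing this row.* Let $\theta_0>0$ solve $M\theta_0^2=484(\beta+\theta_0)$, and let $\theta=\max\{2\delta,\theta_0\}$. Since $M\ge4000$ and $\delta\le1/8$, we have $\theta\le1/4$. The function $\theta\mapsto\theta^2/(\beta+\theta)$ is increasing, so

$$484\le\frac{M\theta^2}{\beta+\theta}\le484+\frac{4M\delta^2}{\beta+\delta}. \tag{10}$$

Define $\mathrm P_1$ and $\mathrm P_2$ from $\mathrm P_0$ by giving row $q$ the laws $\nu_\beta$ and $\nu_{\beta+\theta}$ respectively. Since $\nu'\le2\nu_\beta$, we have $\mathrm P_1(G)\ge1/16$.

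Under both laws, row $q$ can be generated from an i.i.d. sequence $\xi_1,\dots,\xi_N$. The $j$-th distinct entry read receives $\xi_j$, and the unread entries receive the remaining terms. The event $G$ then depends only on $\xi_1,\dots,\xi_M$, the other rows, and the randomness of the procedure.

Let $F$ be the event that $G$ holds and that at least $\beta M-6\sqrt{\beta M}$ of $\xi_1,\dots,\xi_M$ are positive. By Chebyshev's inequality, $\mathrm P_1(F)\ge1/16-1/36\ge1/30$. Writing $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws,

$$\frac1{30}\ln\frac1{\mathrm P_2(F)}-\ln2\ \le\ \mathrm{kl}\big(\mathrm P_1(F),\mathrm P_2(F)\big)\ \le\ M\,\mathrm{kl}(\beta,\beta+\theta)\ \le\ \frac{2M\theta^2}{\beta+\theta}. \tag{11}$$

The first step bounds the binary entropy by $\ln2$. The second is the data processing inequality. The third bounds $\mathrm{kl}$ by the $\chi^2$ divergence and uses $\beta+\theta\le1/2$.

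*The shortfall.* Under $\mathrm P_2$, the terms $\xi_{M+1},\dots,\xi_N$ are independent of $F$. With probability at least $3/4$, at least $(\beta+\theta)M-2\sqrt{(\beta+\theta)M}$ of them are positive. When this happens together with $F$, the number of positive entries in row $q$ exceeds that in any other row by at least

$$\theta M-(6+2+2\sqrt2)\sqrt{(\beta+\theta)M}\ \ge\ \theta M/2,$$

by the left side of (10). Its edge is then larger than every other by at least $\theta/2\ge\delta$. Moreover $q$ is not returned, and the matrix is $(A_0,d,D)$-regular.

Combining (10) and (11), and averaging over the matrix, we find one fixed $(A_0,d,D)$-regular matrix on which

$$\mathrm P(\Lambda\ge\delta)\ge c\exp\left(-\frac{240\,M\delta^2}{\beta+\delta}\right),$$

for an absolute constant $c>0$.

*Combining the two choices.* In case (a), $M=4000S$ and $\beta\ge\min\{Q^{-1/d},S^{-1/D}\}/360$. In case (b), $M/(\beta+\delta)\lesssim QS$. The better of the two has an exponent $\lesssim\delta^2S/(\gamma_1+\delta)$, where $\gamma_1=\gamma_0-1/S$.

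If $\delta\ge1/S$, then $\gamma_0+\delta\le2(\gamma_1+\delta)$ and the theorem follows. Otherwise $\delta^2S/(\gamma_1+\delta)\le1$, and this exponent is absorbed in $c$. ■
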